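# Exact-Diffusion and Gradient Tracking Have Different Worst-Case Transient Times under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alghunaim and Yuan analyzed Exact-Diffusion (ED), EXTRA and gradient tracking (GT) as instances of one algorithm, SUDA. Under bounded noise variance they obtained nearly the same network dependence for all three. We show that this agreement does not extend to any weaker moment bound.

Suppose the gradient noise has a bounded $p$-th moment, $1<p\le2$, and the $n\times n$ combination matrix is symmetric and positive semidefinite with spectral gap $\delta$. We determine, up to logarithms, the worst-case transient times of the unclipped methods with constant step sizes at most $\delta/L$, where $L$ is the smoothness constant. Under the Polyak–Łojasiewicz (PL) condition they are $n^{p/2}/\delta$ for ED and EXTRA and $n^{p-1}/\delta$ for GT. For general non-convex costs they also differ by a power of $n$ whenever $p<2$.

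The upper bounds hold on every such network. The lower bounds hold, for each fixed integer $m\ge1$, for infinitely many $n$ and all $\delta\lesssim n^{-1/m}$. In the PL case they need a sufficiently large constant condition number.

## 1. Introduction

Consider $n$ agents that exchange vectors along the edges of a graph in order to solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E\,F_i(x;\xi_i).$$

The costs are smooth and may be non-convex. A decentralized method reaches *linear speedup* once its error is comparable to that of centralized SGD with $n$ samples per step. The number of iterations this takes is its *transient time*.

Alghunaim and Yuan [1] bounded the transient times of ED/D² [2, 3], EXTRA [4] and GT [5, 6] by a single argument. Their bounds have the same leading network terms for all these methods, with a slight advantage for ED. The argument is Euclidean throughout. It uses second moments of the noise and an orthogonal change of basis.

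That analysis also reveals a difference between the methods. The disagreement modes of ED and EXTRA have complex eigenvalues, whereas those of GT have a repeated real eigenvalue. So ED and EXTRA propagate a disturbance like a wave, and GT propagates it like heat. Both motions dissipate energy at the same rate, and second moments barely distinguish them.

The total size of a disturbance behaves differently. A wave can turn a unit error at one agent into errors of order $n^{-1/2}$ at all agents, which multiplies the total by $\sqrt n$. This matters when the noise is dominated by rare large values. We compute its exact cost in transient time.

### 1.1 Related Works

**Bounded variance.** Sharper bounds for GT appear in [7]. The work [8] proves a transient time of order $n/\delta$ for ED under strong convexity, together with a lower bound for homogeneous decentralized SGD. Recent bounds involve the whole spectrum of the combination matrix [9, 10]. In particular, [10] writes the GT disagreement as a convolution, as we do, and proves a lower bound for the average iterate. All these results concern $p=2$.

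**Heavy tails.** Fatkhullin, Hübler and Lan [11] determine the rates of centralized SGD without clipping. It is minimax optimal for strongly convex costs. For smooth non-convex costs its squared gradient norm decays as $K^{-(p-1)/p}$ after $K$ steps, and this is tight for SGD. We take these rates as benchmarks and adopt their criterion $\mathbb E(f-f^\star)^{p/2}$.

Decentralized methods designed for heavy tails, for example by clipping, attain a better non-convex exponent [12, 13]. They lie outside the linear family of [1]. We know of no earlier transient-time bounds for that family when $p<2$.

**Tools.** Our piecewise quadratic example comes from lower bounds for local SGD [14, 15]. The $\ell^r$ estimate for GT is a quantitative form of the analyticity of symmetric Markov operators [16, 17]. Wave propagators are classically unbounded in $L^r$ for $r\ne2$ in dimension at least two [18]. A related contrast between two second-order protocols appears in formation control [19].

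### 1.2 Main Contributions

- We prove bounds for ED, EXTRA and GT under a $p$-th moment assumption, for non-convex costs (Theorem 1) and under the PL condition (Theorem 2). Bounded gradient dissimilarity is not assumed.
- We construct networks on which the network-dependent noise terms are attained, for small step sizes, by one scalar cost shared by all agents (Theorem 3). The error appears in the network average, so a final averaging step does not remove it.
- The lower bound for ED extends to every SUDA instance with fixed polynomials of degree one and $\mathbf{AC}\ne\mathbf I$.
- Together these results give the transient times in Table 1.

| Method | Work | Non-convex | PL condition |
|---|---|---|---|
| ED, EXTRA | [1], $p=2$ | $n^3/\delta^2$ | $n/\delta$ |
| GT | [1], $p=2$ | $n^3/\delta^2+n/\delta^{8/3}$ | $n/\delta+\delta^{-4/3}$ |
| ED, EXTRA | **This work** | $\left(\frac{n^{2p-1}}{\delta^2}\right)^{\frac1{3-p}}+\frac{n^{3p/2-1}}{\delta^p}$ | $\frac{n^{p/2}}{\delta}$ |
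| GT | **This work** | $\left(\frac{n^{3p-3}}{\delta^2}\right)^{\frac1{3-p}}+\frac{n^{p-1}}{\delta^p}$ | $\frac{n^{p-1}}{\delta}$ |

*Table 1. Transient times, with logarithms and problem constants suppressed. The first two rows are upper bounds. The last two are tight in the sense of Corollary 1.*

**Notation.** Let $J=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. For $\mathbf x=\mathrm{col}\{x_i\}$, write $\bar x=\frac1n\sum_ix_i$, $\bar{\mathbf x}=\mathbf 1\otimes\bar x$ and $\hat{\mathbf x}=\mathbf x-\bar{\mathbf x}$. Set $\nabla\mathbf f(\mathbf x)=\mathrm{col}\{\nabla f_i(x_i)\}$ and

$$|\mathbf x|_r=\Big(\frac1n\sum_i\|x_i\|^r\Big)^{1/r}.$$

This norm is nondecreasing in $r$ and is at most $n^{1-1/r}|\mathbf x|_1$.

An $n\times n$ matrix $H$ acts as $H\otimes I_d$, and $\|H\|_r$ is its $\ell^r$ operator norm. Averaging the scalar inequality over Gaussian projections gives $|H\mathbf x|_r\le\|H\|_r|\mathbf x|_r$. The symbols $\lesssim$ and $\gtrsim$ hide constants whose dependence is stated where they are used.

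## 2. Algorithm and Assumptions

Fix polynomials $a,b,c$ with $a(1)=c(1)=1$ and $b(1)=0$. Given a combination matrix $W$, let $\mathbf A=a(W)$, $\mathbf B^2=b(W)$ and $\mathbf C=c(W)$. SUDA [1] starts from $\mathbf x^0=\mathbf 1\otimes x^0$ and $\mathbf y^0=0$ and iterates

$$\mathbf x^{k+1}=\mathbf A(\mathbf C\mathbf x^k-\alpha\mathbf g^k)-\mathbf B\mathbf y^k,\qquad \mathbf y^{k+1}=\mathbf y^k+\mathbf B\mathbf x^{k+1}.$$

Here $\mathbf g^k=\mathrm{col}\{\nabla F_i(x_i^k;\xi_i^k)\}=\nabla\mathbf f(\mathbf x^k)+\mathbf w^k$. The main instances are the following.

- **ED:** $a=\nu$, $c=1$, $b=1-\nu$.
- **EXTRA:** $a=1$, $c=\nu$, $b=1-\nu$.
- **GT:** $ac=\nu^2$ and $b=(1-\nu)^2$, with $a\in\{1,\nu,\nu^2\}$.

We call an instance *oscillatory* if $b'(1)<0<(ac)'(1)$. ED and EXTRA are oscillatory. So is every instance of degree one in which $\mathbf B\neq0$, the matrices $\mathbf A,\mathbf C$ are doubly stochastic, and $\mathbf{AC}\neq\mathbf I$.

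**Assumption 1 (Network).** $W$ is symmetric, doubly stochastic and positive semidefinite, and $\delta=1-\|W-J\|_2>0$.

**Assumption 2 (Costs).** Each $\nabla f_i$ is $L$-Lipschitz and $f^\star=\inf f$ is finite. At the initial point, $f(x^0)-f^\star\le\Delta$ and $|(I-J)\nabla\mathbf f(\mathbf x^0)|_2\le\varsigma_0$.

**Assumption 3 (Noise).** The samples $\xi_i^k$ are independent. For every $x$, the error $\nabla F_i(x;\xi_i^k)-\nabla f_i(x)$ has mean zero and $p$-th moment at most $\sigma^p$, where $1<p\le2$.

**Assumption 4 (PL condition).** For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$, where $0<\mu\le L$. We write $\kappa=L/\mu$.

## 3. Fundamental Transformation

A change to the eigenbasis of $W$ does not preserve $\ell^r$ norms, so we use the impulse response instead. We have $\mathbf B\mathbf y^k=\mathbf B^2\sum_{t\le k}\mathbf x^t$. Taking the generating function of $\mathbf x^k-\mathbf x^0$ then gives

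$$\mathbf x^k=\mathbf x^0-\alpha\sum_{t=0}^{k-1}h_{k-1-t}(W)\mathbf g^t,\qquad \sum_{k\ge0}h_k(\nu)z^k=\frac{a(\nu)(1-z)}{(1-z)(1-a(\nu)c(\nu)z)+b(\nu)z}.\tag{1}$$

Since $h_k(1)=1$, the matrices $H_k=h_k(W)-J$ satisfy $H_k\mathbf 1=0$, and

$$\bar x^{k+1}=\bar x^k-\alpha\bar g^k,\qquad \hat{\mathbf x}^k=-\alpha\sum_{t=0}^{k-1}H_{k-1-t}\mathbf g^t.\tag{2}$$

We denote the direct effect of the noise by

$$\mathbf v^k=-\alpha\sum_{t=0}^{k-1}H_{k-1-t}\mathbf w^t.$$

The next two lemmas are proved in Appendix A.

**Lemma 1 (Kernel decay).** Take $r=2$ for ED and EXTRA, and any $r\in(1,2]$ for GT. Set

$$\theta=2(1-1/r),\qquad \tau=\frac8{\theta\delta},\qquad\rho=1-\frac2\tau.$$

Under Assumption 1, $\|H_k\|_r\le M\rho^k$, where $M\ge1$ is an absolute constant times $\theta^{-3}$.

**Lemma 2 (Disagreement).** In the setting of Lemma 1, let Assumption 2 hold and suppose $\beta:=\alpha L\tau\le1/M$. Put $\bar\rho=1-1/\tau$, and $\bar x^t=x^0$ for $t<0$. For every noise sequence,

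$$|\hat{\mathbf x}^k|_r\le U_k+\frac1\tau\sum_{t=0}^{k-1}\bar\rho^{\,k-1-t}U_t,$$

where

$$U_k=|\mathbf v^k|_r+\alpha LM\sum_{j\ge1}\rho^{j-1}\|\bar x^k-\bar x^{k-j}\|+\alpha M\tau\rho^k\varsigma_0 .$$

## 4. Convergence Results

The methods differ through one number:

$$\chi=\sqrt n\ \text{ for oscillatory instances},\qquad \chi=1\ \text{ for GT}.$$

We also define

$$D=\frac{\alpha\sigma\chi^{2/p-1}}{\delta^{1/p}},\qquad \sigma_K^2=\sigma^2(nK)^{2/p-1},\qquad G_K=\Big(\frac1K\sum_{k=0}^{K-1}\|\nabla f(\bar x^k)\|^2\Big)^{1/2}.$$

We bound $\mathbb EG_K$, because $\mathbb EG_K^2$ can be infinite when $p<2$.

### 4.1 General Non-Convex Costs

**Theorem 1.** Under Assumptions 1–3, run ED, EXTRA or GT with $\alpha\le\delta/(CL)$. For $K\ge1/\delta$,

$$(\mathbb EG_K)^2\le C\left[\frac{\Delta}{\alpha K}+\frac{\alpha L\sigma_K^2}{n}\Big(1+\frac{\alpha^2L^2\chi^2}{\delta^2}\Big)+L^2D^2+\frac{\sigma_K^2}{nK}+\frac{\alpha^2L^2\varsigma_0^2}{\delta^3K}\right].\tag{3}$$

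For ED and EXTRA, $C$ depends only on $p$. For GT, it is such a constant times a fixed power of $2+\ln n$.

The network affects the noise in two ways. The term $L^2D^2$ is a bias caused by the typical disagreement. The factor $\alpha L\chi/\delta$ measures how much the network amplifies the largest noise value of the run.

### 4.2 PL Condition

**Theorem 2.** Under Assumptions 1–4, run ED, EXTRA or GT with $\alpha\le\delta/(CL\sqrt\kappa)$. For all $k$,

$$\frac1n\sum_{i=1}^n\mathbb E\big(f(x_i^k)-f^\star\big)^{p/2}\le C\left[e^{-\alpha\mu k/8}r_0^p+\frac{L^{p/2}\sigma^p\alpha^{p-1}}{\mu\,n^{p-1}}+\big(\kappa\sqrt L\,D\big)^p\right].\tag{4}$$

Here $r_0=\sqrt\Delta+\kappa\sqrt L\,\alpha\varsigma_0/\delta$, and $C$ depends only on $p$.

Both theorems are proved in Appendix B. We have not optimized their dependence on $\kappa$ or $\varsigma_0$.

### 4.3 Lower Bounds

**The network.** Let $N=4^j$ with $j\ge2$, and let $J_N$ be the $N\times N$ averaging matrix. Define

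$$Q=\big(\tfrac12\mathbf 1_4\mathbf 1_4^{\mathsf T}-I_4\big)^{\otimes j},\qquad \Lambda=\sqrt N\,(I_N-J_N)+\tfrac12(I_N-Q).$$

For $m\ge1$ and $n=N^m$, let

$$W=I_n-\frac{\delta}{\sqrt N}\Lambda_m,\qquad \Lambda_m=\sum_{l=1}^mI_N^{\otimes(l-1)}\otimes\Lambda\otimes I_N^{\otimes(m-l)}.\tag{5}$$

This is a weighted Hamming graph of degree $m(N-1)$.

**The problem.** All agents start at $x^0=0$ and hold the scalar cost given by

$$f(0)=0,\qquad f'(x)=\mu(2x+|x|).\tag{6}$$

It is $\mu$-strongly convex and $3\mu$-smooth, with minimizer $0$. The noise is additive and i.i.d. For some $\varepsilon\in(0,1]$, it equals $\pm\sigma\varepsilon^{-1/p}$ with probability $\varepsilon/2$ each, and is zero otherwise. Thus Assumption 3 holds.

**Theorem 3.** Fix GT or an oscillatory instance. There is $c_0\in(0,1/3]$ with the following property. Suppose

$$\delta\le\frac{c_0}{Nm^7},\qquad \alpha\mu\le\frac{c_0\delta}{m^3},\qquad K\ge\frac2{\alpha\mu}.$$

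Then (5) satisfies Assumption 1 with gap $\delta$, and the following hold for problem (6).

(a) For some $\varepsilon$ independent of $K$, we have $-\mathbb E\bar x^k\gtrsim D/m^3$ for all $k\ge1/(\alpha\mu)$. Consequently, for such $k$,

$$\frac1n\sum_i\mathbb E\big(f(x_i^k)-f^\star\big)^{p/2}\gtrsim\Big(\frac{\sqrt\mu D}{m^3}\Big)^p,\qquad\text{and}\qquad(\mathbb EG_K)^2\gtrsim\frac{\mu^2D^2}{m^6}.$$

(b) For $\varepsilon=1/(nK)$,

$$(\mathbb EG_K)^2\gtrsim\frac{1}{m^6}\cdot\frac{\alpha\mu\sigma_K^2}{n}\Big(1+\frac{\alpha^2\mu^2\chi^2}{\delta^2}\Big).$$

The constant $c_0$ and the hidden constants depend only on the polynomials $a,b,c$.

The proof is in Appendix C.

**Remark 1 (Sparse networks).** With $N=16$, the degree is $O(\ln n)$ and the gap may be of order $\ln^{-7}n$. The factors $m^3$ and $m^6$ are then polylogarithmic. So the separation also occurs on sparse networks that mix quickly.

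### 4.4 Transient Times

Treat $p$, $\varsigma_0$ and the positive numbers $L,\mu,\sigma,\Delta$ as constants. Say that a horizon $K$ *gives linear speedup* if some constant step size $\alpha\le\delta/L$ guarantees the centralized rate, up to a fixed polylogarithmic factor in $nK$. The guarantee must hold for all admissible problems and all networks with the given $n$ and $\delta$. The centralized rates are:

- $(nK)^{-(p-1)/p}$ for $(\mathbb EG_K)^2$ in the non-convex case;
- $(nK)^{-(p-1)}$ for the left side of (4) at $k=K$ in the PL case.

When $\delta\le1/4$, the range $\alpha\le\delta/L$ contains all step sizes that [1] allows for these methods.

**Corollary 1.** For ED, EXTRA and GT, set

$$T_{\rm nc}=\Big(\frac{n^{3(p-1)}\chi^{4-2p}}{\delta^2}\Big)^{\frac1{3-p}}+\frac{n^{p-1}\chi^p}{\delta^p},\qquad T_{\rm PL}=\frac{n^{p-1}\chi^{2-p}}{\delta}.$$

Up to constant and logarithmic factors, $K\ge T_{\rm nc}$ suffices for linear speedup in the non-convex case, and $K\ge T_{\rm PL}$ suffices in the PL case.

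Up to such factors, these conditions are also necessary when $m$ is fixed, $n=N^m$ is large and $\delta\le c_0/(Nm^7)$. In the PL case, necessity also assumes $\kappa\ge m^3/c_0$.

*Proof.* We suppress constants and logarithms.

*Non-convex case.* Let $\alpha_\star=n^{1-1/p}K^{-1/p}$. The target rate equals both $1/(\alpha_\star K)$ and $\alpha_\star\sigma_K^2/n$. At $\alpha=\alpha_\star$, bound (3) meets the target provided

$$\alpha_\star^3K\chi^{4/p-2}\lesssim\delta^{2/p}\qquad\text{and}\qquad\alpha_\star\chi\lesssim\delta.\tag{7}$$

Together these conditions are equivalent to $K\gtrsim T_{\rm nc}$.

For necessity, give all agents the noiseless cost whose derivative is $Lx$ clipped to $[-g,g]$. Take $g^2=\Delta/(\alpha K+1/(2L))$ and $x^0=g/L+\alpha Kg$. The initial gap is $\Delta$, SUDA reduces to gradient descent, and $G_K=g$.

Linear speedup therefore forces $\alpha\gtrsim\alpha_\star$, and it forces $\alpha K$ to be large when $n$ is large. So Theorem 3 applies with $\mu=c_0L/m^3$. Part (a) gives the first condition in (7). The second follows from part (b) for ED and EXTRA, and from $\alpha\le\delta/L$ for GT.

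*PL case.* With $\alpha=8\ln(nK)/(\mu K)$, bound (4) becomes $(nK)^{1-p}+\chi^{2-p}/(\delta K^p)$. This proves sufficiency.

For necessity, the noiseless cost $\mu x^2/2$ forces $\alpha\mu K\ge1$. Theorem 3(a) then gives an error of order at least $\chi^{2-p}/(\delta K^p)$. ∎

**Remark 2 (Step size range).** For GT, the necessity of the term $n^{p-1}/\delta^p$ comes directly from the restriction $\alpha\le\delta/L$. All other terms in the last two rows of Table 1 are forced by Theorem 3.

## 5. Conclusion

For $p=2$, the transient times $n^3/\delta^2$ and $n/\delta$ of [1] are tight in the regime of Corollary 1, and the three methods agree. For every $p<2$, GT is better than ED and EXTRA by a power of $n$ in that regime. The distinction depends on whether $b$ has a simple or a double zero at $1$.

We have not determined the sharp dependence on $n$ for ED at a constant spectral gap. Our lower bounds also do not cover varying step sizes or clipped gradients.

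## References

[1] S. A. Alghunaim and K. Yuan. A unified and refined convergence analysis for non-convex decentralized learning. arXiv:2110.09993.

[2] K. Yuan, B. Ying, X. Zhao and A. H. Sayed. Exact diffusion for distributed optimization and learning, Part I. *IEEE Trans. Signal Process.*, 2019.

[3] H. Tang, X. Lian, M. Yan, C. Zhang and J. Liu. D²: Decentralized training over decentralized data. *ICML*, 2018.

[4] W. Shi, Q. Ling, G. Wu and W. Yin. EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM J. Optim.*, 2015.

[5] J. Xu, S. Zhu, Y. C. Soh and L. Xie. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. *CDC*, 2015.

[6] P. Di Lorenzo and G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

[7] A. Koloskova, T. Lin and S. U. Stich. An improved analysis of gradient tracking for decentralized machine learning. arXiv:2202.03836.

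[8] K. Yuan, S. A. Alghunaim and X. Huang. Removing data heterogeneity influence enhances network topology dependence of decentralized SGD. arXiv:2105.08023.

[9] Y. Takezawa, A. Koloskova and S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154.

[10] S. A. Alghunaim, H. Cai and A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958.

[11] I. Fatkhullin, F. Hübler and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860.

[12] A. Armacki, H. Cai and A. H. Sayed. Decentralized SGD under heavy-tailed noise: Optimal convergence rates and the role of gradient clipping. arXiv:2610.10527.

[13] M. Wang, Z. Liu and L. Luo. Near-optimal decentralized stochastic nonconvex optimization with heavy-tailed noise. arXiv:2601.11435.

[14] B. Woodworth et al. Is local SGD better than minibatch SGD? *ICML*, 2020.

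[15] M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

[16] E. M. Stein. On the maximal ergodic theorem. *Proc. Natl. Acad. Sci. USA*, 1961.

[17] S. Blunck. Analyticity and discrete maximal regularity on $L_p$-spaces. *J. Funct. Anal.*, 2001.

[18] W. Littman. The wave operator and $L_p$ norms. *J. Math. Mech.*, 1963.

[19] J. Hansson and E. Tegling. Closed-loop design for scalable performance of vehicular formations. Preprint, 2024.

## Appendix A. Kernel and Disagreement Bounds

### A.1 Proof of Lemma 1

Since $e^{-\theta\delta/2}\le\rho$, it suffices to prove the decay rate $e^{-\theta\delta k/2}$.

**ED and EXTRA.** Let $\gamma=\nu+\mathrm i\sqrt{\nu(1-\nu)}$, so that $|\gamma|=\sqrt\nu$. By (1), $h_k(\nu)=\operatorname{Re}\gamma^{k+1}$ for ED. For EXTRA, $h_k$ is this polynomial divided by $\nu$, and $h_0=1$. In both cases $\|H_k\|_2\le2e^{-\delta k/2}$.

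**GT.** Here (1) gives

$$H_k=a(W)\big[(W^k-J)-S_k\big],\qquad S_k=k(I-W)W^{k-1},\quad S_0=0,$$

and $\|a(W)\|_r\le1$. We use the Riesz–Thorin inequality $\|X\|_r\le\|X\|_1^{1-\theta}\|X\|_2^{\theta}$. It gives $\|W^k-J\|_r\le2e^{-\theta\delta k}$.

We claim that $\|S_k\|_r\le C\theta^{-3}$ for an absolute constant $C$. Let $P(t)=(W+t(I-W))^k$, so that $P'(0)=S_k$. For $t\in[0,1]$ this matrix is doubly stochastic. For complex $|t|\le1$ we have $\|P(t)\|_2\le1$, because the spectrum of $W$ lies in $[0,1]$. By Cauchy's estimate, every coefficient of $P$ has 2-norm at most one.

Markov's inequality states that $|q'(0)|\le4l^2\max_{[0,1/2]}|q|$ for polynomials $q$ of degree at most $l$. By the Hahn–Banach theorem, there is a signed measure on $[0,1/2]$, of total variation at most $4l^2$, that integrates each such $q$ to $q'(0)$. Let $P_l$ be the integral of $P$ against this measure. Then

$$\|P_l\|_1\le4l^2,\qquad\|P_l-S_k\|_2\le4l^22^{-l},\qquad\|P_1\|_r\le4.$$

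Interpolation gives $\|P_{l+1}-P_l\|_r\le8(l+1)^22^{-\theta l}$. Summing over $l$ proves the claim.

Finally, for $k\ge1$ and $j=\lceil k/2\rceil$, we have $S_k=(k/j)S_j(W^{k-j}-J)$. This supplies the decay. ∎

### A.2 Proof of Lemma 2

Setting $z=1$ in (1), for each eigenvalue $\nu<1$, shows that $\sum_kH_k=0$. Hence (2) can be written as

$$\begin{aligned}\hat{\mathbf x}^k=\mathbf v^k&-\alpha\sum_{t=0}^{k-1}H_{k-1-t}\big(\nabla\mathbf f(\mathbf x^t)-\nabla\mathbf f(\bar{\mathbf x}^t)\big)\\&-\alpha\sum_{j\ge1}H_{j-1}\big(\nabla\mathbf f(\bar{\mathbf x}^{k-j})-\nabla\mathbf f(\bar{\mathbf x}^k)\big)+\alpha\sum_{j\ge k}H_j\nabla\mathbf f(\mathbf x^0).\end{aligned}$$

Lemma 1 gives $|\hat{\mathbf x}^k|_r\le U_k+V_k/\tau$, where $V_k=\sum_{t=0}^{k-1}\rho^{k-1-t}|\hat{\mathbf x}^t|_r$. Moreover,

$$V_{k+1}=\rho V_k+|\hat{\mathbf x}^k|_r\le\bar\rho V_k+U_k.$$

Unrolling this recursion completes the proof. ∎

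## Appendix B. Convergence Proofs

In this appendix, hidden constants depend on $p$ and polynomially on $1/\theta$. The symbol $\mathbb E_k$ denotes expectation given the samples drawn before iteration $k$.

### B.1 Proof of Theorem 1

Take $r=2$ for ED and EXTRA. For GT, define $r$ by $1-1/r=1/(2+\ln n)$. In this proof set $\chi=n^{1-1/r}$. For GT this number lies in $[1,e]$, so the change affects only constants. The step size condition makes $\beta=\alpha L\tau$ as small as needed below.

**Step 1: truncation.** Fix $\eta\in(0,1]$ and set

$$\ell_0=\sigma(\chi^2/\delta)^{1/p},\qquad \ell_1=\sigma(nK/\eta)^{1/p}.$$

We have $\ell_0\le\ell_1$ because $K\ge1/\delta$. If $\sigma=0$, all noise terms below are zero.

Consider the run in which every noise vector of norm above $\ell_1$ is replaced by zero. It agrees with the true run for $K$ steps with probability at least $1-\eta$. Steps 1–4 concern this modified run. Its noise satisfies

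$$\mathbb E_k\|w_i^k\|^2\le ns^2:=\sigma^p\ell_1^{2-p}=\eta^{1-2/p}\sigma_K^2,\qquad \|\mathbb E_kw_i^k\|\le b_0:=\sigma^p\ell_1^{1-p}\le\frac{\sigma_K}{\sqrt{nK}}.$$

Split each noise vector as $w=w'+w''$, where $w'$ is $w\mathbb 1\{\|w\|\le\ell_0\}$ minus its conditional mean. That mean has norm at most $\sigma^p\ell_0^{1-p}$. Therefore

$$\mathbb E_k\|w'\|^2\le\sigma^p\ell_0^{2-p},\qquad\mathbb E_k\|w''\|\le2\sigma^p\ell_0^{1-p},\qquad\mathbb E_k\|w''\|^2\le4ns^2.$$

Split $\mathbf v=\mathbf v'+\mathbf v''$ accordingly. Orthogonality and Lemma 1 with $r=2$ give

$$\mathbb E|\mathbf v'^k|_r^2\le\mathbb E|\mathbf v'^k|_2^2\lesssim\alpha^2\sigma^p\ell_0^{2-p}/\delta=D^2.$$

For the other part, let $\zeta_t=\alpha\chi|\mathbf w''^t|_1$. Then

$$|\mathbf v''^k|_r\le M\sum_{t=0}^{k-1}\rho^{k-1-t}\zeta_t,\qquad \mathbb E_t\zeta_t\le2\delta D,\qquad \operatorname{Var}_t\zeta_t\le4\alpha^2\chi^2s^2.$$

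The variance bound uses independence across agents.

**Step 2: disagreement.** Put $\tilde\zeta_t=\zeta_t-\mathbb E_t\zeta_t$ and $Z_k=\sum_{t=0}^{k-1}\bar\rho^{\,k-1-t}\tilde\zeta_t$. Note the identity

$$\rho^j+\frac1\tau\sum_{l=0}^{j-1}\bar\rho^{\,j-1-l}\rho^l=\bar\rho^{\,j}.$$

Together with Lemma 2, it gives

$$|\hat{\mathbf x}^k|_r\le MZ_k+Y_k.$$

Here $Y_k$ is $2M\tau\delta D$ plus the bound of Lemma 2 with $\mathbf v'$ in place of $\mathbf v$.

For a random sequence, write $[\![X]\!]^2=\frac1K\sum_{k<K}\mathbb E\|X_k\|^2$. Let $u^k=\mathbb E_k\bar g^k$ and define

$$g=[\![\nabla f(\bar x^k)]\!],\qquad u=[\![u^k]\!],\qquad \omega=\sqrt{\alpha L}\,s,\qquad R=LD+b_0+\beta\varsigma_0\sqrt{\tau/K}.$$

By (2) and smoothness,

$$[\![\bar x^k-\bar x^{k-j}]\!]\le\alpha(ju+\sqrt j\,s),\qquad \|u^k-\nabla f(\bar x^k)\|\le L(MZ_k+Y_k)+b_0.\tag{8}$$

Summing the geometric weights and using $s/\sqrt\tau=\omega/\sqrt\beta$, we obtain

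$$L[\![Z]\!]\lesssim\sqrt\beta\chi\omega,\qquad L[\![Y]\!]+b_0\lesssim R+\beta^2u+\beta^{3/2}\omega.\tag{9}$$

For small $\beta$, (8) and (9) imply

$$u\lesssim g+R+\sqrt\beta\chi\omega.\tag{10}$$

**Step 3: correlation with large noise values.** A direct use of Cauchy–Schwarz on $\|\nabla f(\bar x^k)\|Z_k$ would lose too much. Instead, write

$$Z_k=\frac1\tau\sum_{j\ge1}\bar\rho^{\,j-1}Z_{k,j},\qquad Z_{k,j}=\sum_{t=\max(k-j,0)}^{k-1}\tilde\zeta_t.$$

The variable $Z_{k,j}$ is orthogonal to $\|\nabla f(\bar x^{k-j})\|$, and its $L^2$ norm is at most $2\alpha\chi s\sqrt j$. Subtract this earlier gradient norm, then apply Cauchy–Schwarz and (8). This gives

$$\begin{aligned}\frac LK\sum_{k<K}\mathbb E\big[\|\nabla f(\bar x^k)\|Z_k\big]&\le\frac{2\alpha^2L^2\chi s}{\tau}\sum_{j\ge1}\bar\rho^{\,j-1}(j^{3/2}u+js)\\&\lesssim\beta^{3/2}\chi\omega u+\beta\chi\omega^2.\end{aligned}\tag{11}$$

**Step 4: descent.** Smoothness gives

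$$\mathbb E_kf(\bar x^{k+1})\le f(\bar x^k)-\alpha\langle\nabla f(\bar x^k),u^k\rangle+\tfrac12\alpha^2L(\|u^k\|^2+s^2).$$

Sum over $k$ and use (8), (9), (11) and $\alpha L\le\beta$:

$$g^2\lesssim\frac\Delta{\alpha K}+g(R+\beta^2u+\omega)+\beta^{3/2}\chi\omega u+\beta\chi\omega^2+\beta u^2+\omega^2.$$

Substitute (10), apply Young's inequality, and absorb the multiples of $\beta g^2$. The result is

$$g^2\lesssim\frac\Delta{\alpha K}+R^2+(1+\beta^2\chi^2)\omega^2\lesssim\eta^{1-2/p}\mathcal B,$$

where $\mathcal B$ is the bracket in (3).

**Step 5: return to the true run.** Markov's inequality and the coupling in Step 1 give

$$\mathbb P\big(G_K^2>C'\eta^{-2/p}\mathcal B\big)\le2\eta,$$

with $C'$ independent of $\eta$. Equivalently, $\mathbb P(G_K>t\sqrt{C'\mathcal B})\le2t^{-p}$ for $t\ge1$. Since $p>1$, integrating this tail proves (3). ∎

### B.2 Proof of Theorem 2

Take $r=p$ for GT and $r=2$ otherwise. In a Euclidean space, for $x\neq0$,

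$$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+2^{2-p}\|y\|^p$$

(see [11, Eq. (3)]). It follows that martingale differences satisfy

$$\mathbb E\Big\|\sum_jX_j\Big\|^p\le2\sum_j\mathbb E\|X_j\|^p.\tag{12}$$

**Step 1: noise response.** For GT, apply (12) at each agent:

$$\mathbb E|\mathbf v^k|_p^p\le2(\alpha\sigma)^p\sum_t\frac1n\sum_{i,j}|(H_t)_{ij}|^p\le2(\alpha\sigma)^p\sum_t\|H_t\|_p^p\lesssim D^p.$$

For ED and EXTRA, apply (12) in the norm $|\cdot|_2$, with one increment for each agent and time:

$$\mathbb E|\mathbf v^k|_2^p\le2(\alpha\sigma)^p\,n\sum_t\big(n^{-1/2}\|H_t\|_2\big)^p\lesssim D^p.$$

**Step 2: descent.** Let $\phi=\sqrt{f-f^\star}$. Smoothness gives $\|\nabla f\|\le\sqrt{2L}\,\phi$, and hence $\phi$ is $\sqrt L$-Lipschitz. Put $q=\frac p2\phi^{p-2}\nabla f$, with $q=0$ where $\phi=0$. Then

$$\phi(x+y)^p\le\phi(x)^p+\langle q(x),y\rangle+6(\sqrt L\|y\|)^p.\tag{13}$$

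If $\sqrt L\|y\|\le\phi(x)$, this follows from smoothness of $f$ and concavity of $t^{p/2}$. Otherwise it follows from $\phi(x+y)\le2\sqrt L\|y\|$ and $|\langle q(x),y\rangle|\le\sqrt2(\sqrt L\|y\|)^p$.

The PL condition gives $\phi(x-\alpha\nabla f(x))\le(1-\alpha\mu/2)\phi(x)$. Therefore

$$\phi(\mathbb E_k\bar x^{k+1})\le(1-\alpha\mu/2)\phi(\bar x^k)+\alpha L^{3/2}|\hat{\mathbf x}^k|_r.$$

Let $\phi_k$ and $d_k$ be the $L^p$ norms of $\phi(\bar x^k)$ and $|\hat{\mathbf x}^k|_r$. They are finite because the gradients are Lipschitz. Put

$$\bar\sigma=\sigma n^{1/p-1},\qquad\Phi=\sqrt L\,\alpha\bar\sigma(\alpha\mu)^{-1/p}.$$

Using (12), (13) and convexity of $t^p$, we get

$$\phi_{k+1}^p\le\Big(1-\frac{\alpha\mu}2\Big)\phi_k^p+\frac{\alpha\mu}2\Big[(2\kappa\sqrt L\,d_k)^p+24\Phi^p\Big].\tag{14}$$

**Step 3: combining the bounds.** Let $\psi_k=\Phi+\kappa\sqrt LD+e^{-\alpha\mu k/8}r_0$. For $t\le k$ we have $\psi_t\le e^{\alpha\mu(k-t)/8}\psi_k$. Over any finite horizon, define

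$$\mathcal P=\max_k\phi_k/\psi_k,\qquad\mathcal D=\max_k\kappa\sqrt L\,d_k/\psi_k.$$

Unrolling (14) gives $\mathcal P\lesssim1+\mathcal D$. By (2) and (12),

$$\|\bar x^k-\bar x^{k-j}\|_{L^p}\lesssim\alpha j\sqrt L(\mathcal P+\mathcal D)e^{\alpha\mu j/8}\psi_k+\alpha\bar\sigma j^{1/p}.$$

We have $\alpha\mu\le1/\tau$ and $\alpha\bar\sigma\tau^{1/p}\lesssim D$. Hence

$$\|U_k\|_{L^p}\lesssim D+\frac{\beta^2}{\sqrt L}(\mathcal P+\mathcal D)\psi_k+\alpha\tau\rho^k\varsigma_0.$$

Lemma 2 now gives $\mathcal D\lesssim1+\kappa\beta^2(\mathcal P+\mathcal D)$. The step size condition makes $\kappa\beta^2$ small, so $\mathcal P+\mathcal D\lesssim1$.

By Minkowski's inequality and $r\ge p$, the left side of (4) is at most $(\phi_k+\sqrt L\,d_k)^p\lesssim\psi_k^p$. ∎

## Appendix C. Proof of the Lower Bounds

In this appendix, hidden constants depend only on $a,b,c$. We choose $c_0$ small in terms of these constants, and set $T=\lfloor1/(4m\delta)\rfloor$.

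### C.1 Spreading on the Network

**Lemma 3.** Suppose $\delta\le c_0/(Nm^7)$. Then (5) satisfies Assumption 1 with gap $\delta$. For GT and for every oscillatory instance,

$$\sum_k\|H_k\|_2\lesssim\frac1\delta,\qquad\sum_k\|H_k\|_2^2\lesssim\frac1\delta.\tag{15}$$

Moreover, for each agent $i$,

$$\sum_{k<T}|(H_k)_{ii}|\gtrsim T\quad\text{(GT)},\qquad\sum_{k<T}\sum_j|(H_k)_{ij}|\gtrsim\frac{\sqrt n\,T}{m^2}\quad\text{(oscillatory)}.\tag{16}$$

*Proof.* **Spectrum.** The matrix $Q$ is symmetric and orthogonal, fixes $\mathbf 1$, and has entries $\pm N^{-1/2}$. So $\Lambda$ has zero row sums and negative off-diagonal entries. Its eigenvalues are:

- $0$ on $\mathbf 1$;
- $\sqrt N$ on the rest of the $+1$ eigenspace of $Q$, which is nontrivial because $N\ge16$;
- $\sqrt N+1$ on the $-1$ eigenspace of $Q$.

Since $\sqrt N$ is even, $Q=(-1)^\Lambda$, and thus $Q^{\otimes m}=(-1)^{\Lambda_m}$. In particular, $Q^{\otimes m}$ acts as $+1$ or $-1$ on each eigenspace of $W$.

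Zero is a simple eigenvalue of $I-W$. The other eigenvalues $u$ take at most $2m^2$ distinct values. They are multiples of $\delta/\sqrt N$ in $[\delta,2m\delta]$, and the smallest equals $\delta$. Hence $W$ is positive semidefinite, its diagonal is nonnegative, and Assumption 1 holds.

**GT.** Lemma 1 gives (15). For $k<T$ we have $ku\le1/2$, so

$$h_k(1-u)=a(1-u)\,(1-u)^{k-1}(1-u-ku)\gtrsim1.$$

Therefore $(H_k)_{ii}\gtrsim1-1/n$, which gives (16).

**Oscillatory instances.** Let $b_1=-b'(1)>0$. At $\nu=1-u$, the recursion defined by (1) has characteristic polynomial $\gamma^2-(1+ac-b)\gamma+ac$. Its discriminant is $-4b_1u+O(u^2)$. So its roots are $\gamma_u$ and $\bar\gamma_u$, with

$$|\gamma_u|^2=1-(ac)'(1)u+O(u^2),\qquad\vartheta_u:=\arg\gamma_u=\sqrt{b_1u}+O(u).$$

Both $h_0$ and $h_1$ equal $1+O(u)$. Hence

$$h_k(1-u)=\operatorname{Re}(z_u\gamma_u^k),\qquad z_u=1+O(\sqrt u).$$

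This proves (15).

Let $\pi_u$ be the $(i,i)$ entry of the projector onto the eigenspace of $u$. These weights are nonnegative and sum to $1-1/n$ over $u\ne0$. Choose $u_0\ne0$ with $\pi_{u_0}\ge1/(4m^2)$. The entries of $Q^{\otimes m}$ are $\pm n^{-1/2}$, so

$$\frac1{\sqrt n}\sum_j|(H_k)_{ij}|\ge|(H_kQ^{\otimes m})_{ii}|=\Big|\sum_{u\ne0}\pm\pi_u\operatorname{Re}(z_u\gamma_u^k)\Big|.$$

The signs do not depend on $k$.

Multiply the expression inside the last modulus by $e^{-\mathrm ik\vartheta_{u_0}}$ and sum over $k<T$. One term does not oscillate. Its modulus is

$$\tfrac12\pi_{u_0}|z_{u_0}|\sum_{k<T}|\gamma_{u_0}|^k\gtrsim\frac T{m^2}\gtrsim\frac1{m^3\delta}.$$

Every other term is a geometric sum whose ratio has argument $\varphi=\pm\vartheta_u-\vartheta_{u_0}$. For $u\ne u_0$ we have

$$|\sqrt u-\sqrt{u_0}|\ge\sqrt{\delta/(8mN)},$$

which dominates the $O(m\delta)$ error in $\vartheta_u$. Thus $\sqrt{\delta/(mN)}\lesssim|\varphi|\le1$ for all these terms.

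Each geometric sum has modulus at most $2/|\sin\varphi|$. Their weighted total is therefore $O(\sqrt{mN/\delta})$. Since $\delta Nm^7\le c_0$, this is at most half of the non-oscillating term, and (16) follows. ∎

### C.2 Proof of Theorem 3

The costs are identical and $H_k\mathbf 1=0$. Hence (2) gives

$$|\hat{\mathbf x}^k-\mathbf v^k|_2\le3\alpha\mu\sum_{t=0}^{k-1}\|H_{k-1-t}\|_2|\hat{\mathbf x}^t|_2.$$

By (15), this convolution has gain $O(\alpha\mu/\delta)=O(c_0/m^3)$, which is at most $1/2$. So, over any initial segment of times,

$$\max_k\mathbb E|\hat{\mathbf x}^k-\mathbf v^k|_2\lesssim\frac{c_0}{m^3}\max_k\mathbb E|\mathbf v^k|_2,\qquad\sum_k|\hat{\mathbf x}^k-\mathbf v^k|_2\lesssim\frac{c_0}{m^3}\sum_k|\mathbf v^k|_2.\tag{17}$$

The cost (6) turns disagreement into a one-sided drift:

$$\bar x^{k+1}=(1-2\alpha\mu)\bar x^k-\alpha\mu|\mathbf x^k|_1-\alpha\bar w^k,\qquad|\mathbf x^k|_1\ge\tfrac12|\hat{\mathbf x}^k|_1.\tag{18}$$

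Write $A=\sigma\varepsilon^{-1/p}$ for the noise amplitude. Note that $T\le1/(2\alpha\mu)$.

**Part (a).** Take $\varepsilon=1/(\chi^2T)$, and fix an agent $i$ and a time $k\ge T$. The variable $v_i^k$ is a linear combination of independent centered noise variables. Keep only the $\chi^2T$ variables whose coefficients appear in (16). By Jensen's inequality, this cannot increase $\mathbb E|v_i^k|$.

With probability at least $1/e$, exactly one of the kept variables is nonzero, and its position is then uniform. So (16) gives

$$\mathbb E|v_i^k|\gtrsim\frac{\alpha A}{\chi m^2}.$$

On the other hand, (15) gives, at all times,

$$\mathbb E|\mathbf v^k|_2\lesssim\alpha A\sqrt{\varepsilon/\delta}\lesssim\frac{\sqrt m\,\alpha A}{\chi}.$$

By (17), for $k\ge T$,

$$\mathbb E|\hat{\mathbf x}^k|_1\gtrsim\frac{\alpha A}{\chi m^2}=\frac{(T\delta)^{1/p}D}{m^2}\gtrsim\frac D{m^3}.$$

Take expectations in (18) and unroll. This gives $-\mathbb E\bar x^k\gtrsim D/m^3$ for $k\ge1/(\alpha\mu)$. The two consequences follow from Jensen's inequality, $f(x)\ge\mu x^2/2$ and $|f'(x)|\ge\mu|x|$.

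**Part (b).** Now $A^2=nK\sigma_K^2$. With probability at least $1/(4e)$, exactly one noise variable before time $K$ is nonzero, it is positive, and it occurs at a time $t<K/2$. We work on this event.

All forcing terms in (18) are then nonpositive. For $t+T<k\le t+1/(\alpha\mu)$, this gives

$$-\bar x^k\gtrsim\frac{\alpha A}n+\alpha\mu\sum_{l=t+1}^{t+T}|\hat{\mathbf x}^l|_1.\tag{19}$$

There are at least $1/(4\alpha\mu)$ such times $k$, and all are smaller than $K$. The first term of (19) yields $G_K^2\gtrsim\alpha\mu\sigma_K^2/n$. This proves (b) for GT, since $\alpha\mu\le\delta$.

For an oscillatory instance, (15), (16) and the symmetry of $H_k$ give

$$\sum_{l=t+1}^{t+T}|\mathbf v^l|_1\gtrsim\frac{\alpha A}{m^3\delta\sqrt n},\qquad\sum_{l=t+1}^{t+T}|\mathbf v^l|_2\lesssim\frac{\alpha A}{\delta\sqrt n}.$$

By (17), the first bound also holds with $\hat{\mathbf x}^l$ in place of $\mathbf v^l$. The second term of (19) therefore yields

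$$G_K^2\gtrsim\frac{\mu^2}{\alpha\mu K}\Big(\frac{\alpha^2\mu A}{m^3\delta\sqrt n}\Big)^2=\frac{\alpha^3\mu^3\sigma_K^2}{m^6\delta^2}.$$

The event has probability at least $1/(4e)$, so both bounds hold for $(\mathbb EG_K)^2$ up to a constant. This proves (b). ∎
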